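\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\POL}{\mathsf{POL}}
\newcommand{\POLS}{\mathsf{POL}^-}
\newcommand{\NEXPTIME}{\mathsf{NEXPTIME}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\Ag}{\mathit{Agt}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\blank}{{\bullet}}
\renewcommand{\phi}{\varphi}

\title{On star-free public observation logic:\\
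A short proof of $\NEXPTIME$-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public observation logic describes how agents gain knowledge by comparing what
they see with what they expect. Chakraborty, Ghosh, Ghosh and Schwarzentruber
showed that satisfiability for its star-free multi-agent fragment is
$\NEXPTIME$-complete. We give a short proof of this theorem. For the upper
bound, one induction replaces their tableau method. For the lower bound, three
formulas encode a tiling in a single equivalence class. This reduction needs
only one agent and two observation letters, so it also shows that the
single-agent star-free fragment, a case they left open, is $\NEXPTIME$-complete
over every alphabet with at least two letters.
\end{abstract}

\section{Introduction}

In epistemic logic \cite{FHMV}, an agent knows a fact if it holds in all the
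states she considers possible. \emph{Public observation logic} ($\POL$)
\cite{DGVW} attaches to each state the sequences of events expected there, and
discards the state when something else is observed. Its star-free fragment
$\POLS$ allows only finite sets of such sequences. Even this fragment can say
that one piece of information determines another.

\begin{example}\label{ex:switches}
A closed box contains two switches and a lamp. An inspector goes through the
switches in order. For each one, he either reports its position, $0$ or $1$, or
skips it, which we write $\blank$. In a state with switch positions $z_1z_2$,
the expected reports are thus $(z_1+\blank)(z_2+\blank)$. Let $q$ mean that the
lamp is on, and let $K$ express the knowledge of a listener. The formula
\[
K\,[(0+1)\,\blank]\,(Kq\lor K\neg q)
\]
says that, among the states she considers possible, the lamp is a function of
the first switch. With $\blank\,(0+1)$ in the box modality, the formula says
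that the lamp is a function of the second switch.
\end{example}

The main theorem of Chakraborty, Ghosh, Ghosh and Schwarzentruber \cite{CGGS}
is that multi-agent $\POLS$ has a $\NEXPTIME$-complete satisfiability problem.
We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
The satisfiability problem of $\POLS$ is in $\NEXPTIME$, even if the agents and
the alphabet are part of the input. It is $\NEXPTIME$-hard for every fixed
non-empty set of agents and every fixed alphabet with at least two letters.
\end{theorem}

The upper bound in \cite{CGGS} requires a tableau calculus, proofs of its
soundness and completeness, and an analysis of the size of tableaux. Here we
write down an exponential frame that depends only on the formula, and show by
one induction that it carries a model of the formula whenever there is a model
at all.

The lower bound in \cite{CGGS} uses two agents to simulate a modality of the
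basic modal logic. With this modality it builds a binary tree of states, whose
inner nodes must be protected from deletion and whose leaves encode a tiling.
Here the simulation and the tree of states disappear. We use the box of
Example~\ref{ex:switches} with more switches and more lamps. The only result we
take from the literature is the hardness of the tiling problem that \cite{CGGS}
also starts from. Figure~\ref{fig:results} compares the results. We do not
revisit the word fragments treated in \cite{CGGS}.

\begin{figure}[ht]
\centering
\begin{tabular}{l|l|l}
 & Single-agent $\POLS$ & Multi-agent $\POLS$\\ \hline
\cite{CGGS} & $\PSPACE$-hard, in $\NEXPTIME$ & $\NEXPTIME$-complete\\ \hline
This paper & $\NEXPTIME$-complete & $\NEXPTIME$-complete
\end{tabular}
\caption{Complexity of satisfiability. The second row holds for every alphabet
with at least two letters.}\label{fig:results}
\end{figure}

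\emph{Outline.} Section~\ref{sec:background} fixes the notation.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of
Theorem~\ref{thm:main}. Section~\ref{sec:related} identifies the sources of the
ideas used, and Section~\ref{sec:perspectives} lists some remaining questions.

\section{Background}\label{sec:background}

We use the logic $\POLS$ as defined in \cite{CGGS}. Let $\Ag$ be a finite set of
agents, $\Sigma$ a finite alphabet, and $\mathcal P$ a countable set of
propositional variables.

\begin{defi}[Syntax]
\emph{Observation expressions} $\pi$ and \emph{formulas} $\phi$ are generated by
\[
\pi ::= \emptyset\mid\ep\mid a\mid\pi\cdot\pi\mid\pi+\pi,
\qquad
\phi ::= \top\mid p\mid\neg\phi\mid\phi\land\phi\mid K_i\phi\mid[\pi]\phi,
\]
where $a\in\Sigma$, $p\in\mathcal P$ and $i\in\Ag$. We abbreviate
$\neg K_i\neg\phi$ by $\hat K_i\phi$ and $\neg[\pi]\neg\phi$ by $\dia\pi\phi$.
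\end{defi}

We write $\LL(\pi)$ for the language of $\pi$, and $\pi^j$ for $j$ concatenated
copies of $\pi$, with $\pi^0=\ep$. The size $|\phi|$ counts all symbols of
$\phi$, including those in observation expressions. As there is no Kleene star,
the words of $\LL(\pi)$ have length at most $|\pi|$.

\begin{defi}[Models and updates]
An \emph{epistemic expectation model}, or \emph{model}, is a tuple
$\M=\langle S,\sim,V,\Exp\rangle$. It has a non-empty set $S$ of states, an
equivalence relation $\sim_i$ on $S$ for each agent $i$, a valuation
$V:S\to2^{\mathcal P}$, and for each state $s$ an observation expression
$\Exp(s)$ with non-empty language. A state $s$ \emph{survives} a word $w$ if $w$
is a prefix of a word in $\LL(\Exp(s))$. The update $\M|_w$ is the restriction
of $\M$ to the states that survive $w$, with $\Exp(s)$ replaced by an expression
for $\{u\mid wu\in\LL(\Exp(s))\}$.
\end{defi}

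Every state survives $\ep$, and a state that survives a word survives all its
prefixes.

\begin{defi}[Truth]
Variables and Boolean connectives are interpreted as usual. We have
$\M,s\vDash K_i\psi$ iff $\M,t\vDash\psi$ for all $t\sim_i s$, and
$\M,s\vDash[\pi]\psi$ iff $\M|_u,s\vDash\psi$ for all $u\in\LL(\pi)$ that $s$
survives. A formula is \emph{satisfiable} if it is true at some state of some
model.
\end{defi}

When $s$ survives $w$, we write $\M,s,w\vDash\psi$ for $\M|_w,s\vDash\psi$. The
truth of a variable does not depend on $w$. Updating by $w$ and then by $u$
amounts to updating by $wu$, so
\begin{align}
\M,s,w\vDash K_i\psi
 &\iff \M,t,w\vDash\psi\text{ for all }t\sim_i s\text{ that survive }w,
 \label{eq:K}\\
\M,s,w\vDash[\pi]\psi
 &\iff \M,s,wu\vDash\psi\text{ for all }u\in\LL(\pi)
       \text{ such that $s$ survives }wu.
 \label{eq:box}
\end{align}
In particular, $\M,s,w\vDash\dia u\top$ iff $s$ survives $wu$.

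\section{Algorithm for the Satisfiability Problem of
\texorpdfstring{$\POLS$}{POL-}}\label{sec:upper}

Fix a formula $\phi$ of size $n$. A state may need one witness for each
knowledge subformula after each relevant word. We reserve a place for every such
witness in advance.

\subsection{Candidate Models}

Let $W$ be the set of words of length at most $n$ over the letters occurring in
$\phi$. An \emph{$i$-request} is a pair $(w,K_i\chi)$ where $w\in W$ and
$K_i\chi$ is a subformula of $\phi$. Let $X$ be the set of sequences of at most
$n$ requests, of any agents, including the empty sequence $\lambda$. Then
\[
|W|\le(n+1)^n,\qquad |X|\le(n|W|+1)^n=2^{O(n^2\log n)}.
\]
For $x\in X$, let $x^{-i}$ be $x$ without its last entry if that entry is an
$i$-request, and let $x^{-i}=x$ otherwise. Define equivalence relations on $X$
by
\[
x\approx_i y\iff x^{-i}=y^{-i}.
\]
A \emph{candidate} is a model on the frame $\langle X,\approx\rangle$ whose
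valuation uses only variables of $\phi$ and whose expectations are sums of
distinct words of $W$.

\begin{lemma}\label{lem:candidate}
If $\phi$ is satisfiable, then $\phi$ is true at $\lambda$ in some candidate.
\end{lemma}

\begin{proof}
Let $\M,s_0\vDash\phi$. We define a map $h$ from $X$ to the states of $\M$,
starting with $h(\lambda)=s_0$. For $xr\in X$ with $r=(w,K_i\chi)$, let $h(xr)$
be a state $t\sim_i h(x)$ that survives $w$ and has $\M,t,w\nvDash\chi$. If
there is no such state, let $h(xr)=h(x)$. By construction
$h(x)\sim_i h(x^{-i})$ for all $x$ and $i$. Hence
\begin{equation}\label{eq:edge}
x\approx_i y\quad\text{implies}\quad h(x)\sim_i h(y)\ \text{ and }\ |y|\le|x|+1.
\end{equation}

Let $\N$ be the candidate in which $x$ agrees with $h(x)$ on the variables of
$\phi$, and expects exactly the words of $W$ that $h(x)$ survives. This set of
words contains $\ep$ and is closed under prefixes. So, for $w\in W$,
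\begin{equation}\label{eq:survive}
x\text{ survives $w$ in }\N\iff h(x)\text{ survives $w$ in }\M.
\end{equation}
We prove by induction on the subformula $\psi$ of $\phi$ that
\[
\N,x,w\vDash\psi\iff\M,h(x),w\vDash\psi
\]
whenever $x$ survives $w\in W$ and $|x|+|w|+|\psi|\le n$. The lemma is the case
$x=\lambda$, $w=\ep$, $\psi=\phi$. The atomic and Boolean cases are immediate.
\begin{itemize}
\item $\psi=[\pi]\chi$. For $u\in\LL(\pi)$ we have $|x|+|wu|+|\chi|\le n$ and
$wu\in W$. Now apply \eqref{eq:box}, \eqref{eq:survive} and the induction
hypothesis.

\item $\psi=K_i\chi$. By \eqref{eq:edge}, the induction hypothesis applies to
$\chi$ and $w$ at every $y\approx_i x$ that survives $w$.

Suppose $\M,h(x),w\vDash K_i\chi$. For each such $y$, the state $h(y)$ is
$\sim_i$-related to $h(x)$ and survives $w$, so $\M,h(y),w\vDash\chi$. Thus
$\N,x,w\vDash K_i\chi$.

Suppose $\M,h(x),w\nvDash K_i\chi$, and let $y$ be $x^{-i}$ followed by the
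request $(w,K_i\chi)$. Then $y\in X$ because $|x|<n$, and $y\approx_i x$ because
$y^{-i}=x^{-i}$. The $\sim_i$-class of $h(x^{-i})$ is that of $h(x)$, so it
contains a state that survives $w$ and falsifies $\chi$ after $w$. By
definition, $h(y)$ is such a state. Hence $y$ survives $w$ and
$\N,y,w\nvDash\chi$, which gives $\N,x,w\nvDash K_i\chi$.\qedhere
\end{itemize}
\end{proof}

\subsection{A \texorpdfstring{$\NEXPTIME$}{NEXPTIME} Upper Bound}

\begin{theorem}\label{thm:upper}
The satisfiability problem of $\POLS$ is in $\NEXPTIME$, even if $\Ag$ and
$\Sigma$ are part of the input.
\end{theorem}

\begin{proof}
Guess a candidate $\N$, that is, a set of variables and a non-empty subset of
$W$ for each $x\in X$. Accept iff $\N,\lambda,\ep\vDash\phi$. This is correct by
Lemma~\ref{lem:candidate}, since candidates are models.

To check the condition, evaluate recursively by \eqref{eq:K} and \eqref{eq:box}.
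Every call on a word $w$ and a subformula $\psi$ has $w\in W$ and
$|w|+|\psi|\le n$. The recursion has depth at most $n$. Each call makes at most
$|X|+|W|+2$ further calls, and its own work is polynomial in $n$, $|X|$ and
$|W|$. The total time is therefore $2^{n^{O(1)}}$.
\end{proof}

\section{Hardness of Satisfiability in \texorpdfstring{$\POLS$}{POL-}}
\label{sec:lower}

An instance $(T,t_0,n)$ of the \emph{exponential tiling problem} consists of a
finite set $T$ of square tile types with coloured sides, a type $t_0\in T$, and
an integer $n\ge1$ in unary. A \emph{solution} assigns a type to each cell of
$\{0,\dots,2^n-1\}^2$ so that $(0,0)$ receives $t_0$ and adjacent sides have the
same colour. Deciding whether a solution exists is $\NEXPTIME$-complete
\cite{vEB}.

\begin{theorem}\label{thm:lower}
If $|\Ag|\ge1$ and $|\Sigma|\ge2$, the satisfiability problem of $\POLS$ is
$\NEXPTIME$-hard.
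\end{theorem}

We give the reduction in Section~\ref{sec:reduction} and prove it correct in
Section~\ref{sec:correct}. Throughout, $K$ stands for $K_i$ for one fixed agent
$i$.

\subsection{The Reduction}\label{sec:reduction}

\paragraph{Conflicts.}
Let $k=2n$, and write cells as strings of $k$ bits, $n$ for each coordinate. For
cells $x,y$ and types $t,t'$, call $(x,t,y,t')$ a \emph{conflict} if one of the
following holds:
\begin{itemize}
\item $x=y$ and $t\ne t'$;
\item $x$ is the cell $(0,0)$ and $t\ne t_0$;
\item $y$ is immediately to the right of $x$, and the right colour of $t$ is not
the left colour of $t'$;
\item $y$ is immediately above $x$, and the top colour of $t$ is not the bottom
colour of $t'$.
\end{itemize}
Thus, for any two maps $f,g$ from cells to types,
\begin{equation}\label{eq:conflict}
\text{no $(x,f(x),y,g(y))$ is a conflict}\iff f=g\text{ and $f$ is a solution.}
\end{equation}
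A state will store a pair of cells $xy\in\{0,1\}^{2k}$ in the variables
$p_1,\dots,p_{2k}$. For $t,t'\in T$, let $\bad_{t,t'}$ be a Boolean formula in
these variables saying that $(x,t,y,t')$ is a conflict. Size $O(n^2)$ suffices:
equality of coordinates is tested bitwise and, with the least significant bit
first, $v=u+1$ is expressed by
\[
\bigvee_{j=1}^n\Bigl(\neg u_j\land v_j\land\bigwedge_{l<j}(u_l\land\neg v_l)
\land\bigwedge_{l>j}(u_l\leftrightarrow v_l)\Bigr).
\]

\paragraph{Patterns.}
Take two letters $a,b\in\Sigma$, and let the \emph{blocks} $0$, $1$, $\blank$ be
the words $aa$, $ab$, $ba$. They are distinct and of equal length, so they may
be read as three letters. A \emph{pattern} is a word $c_1\cdots c_j$ made of
$j\le2k$ blocks. It \emph{matches} $z\in\{0,1\}^{2k}$ if
$c_l\in\{z_l,\blank\}$ for all $l\le j$. We regard bit strings as patterns
without $\blank$.

\paragraph{The formula.}
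For each type $t$ we use two more variables, $q^A_t$ and $q^B_t$, which place
$t$ on the first and on the second stored cell respectively. Let
$\tr(T,t_0,n)=K(\alpha\land\beta\land\gamma)$, where
\begin{align*}
\alpha&=\bigwedge_{j=1}^{2k}\,[(0+1+\blank)^{j-1}]
 \Bigl((\dia1\top\leftrightarrow p_j)\land(\dia0\top\leftrightarrow\neg p_j)
 \land\dia\blank\top\land\hat Kp_j\land\hat K\neg p_j\Bigr),\\
\beta&=\Bigl([(0+1)^k]\bigvee_{t\in T}Kq^A_t\Bigr)\land
       \Bigl([\blank^k(0+1)^k]\bigvee_{t\in T}Kq^B_t\Bigr),\\
\gamma&=\bigwedge_{t,t'\in T}\neg\bigl(q^A_t\land q^B_{t'}\land\bad_{t,t'}\bigr).
\end{align*}
In the terms of Example~\ref{ex:switches}, $\alpha$ says that the $j$-th block
either reveals $p_j$ or skips it, and that both values of $p_j$ are possible
beforehand. Formula $\beta$ says that each of the two cells determines a tile of
its own, and $\gamma$ forbids conflicts. The formula $\tr(T,t_0,n)$ is
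computable in polynomial time.

\subsection{Correctness of the Reduction}\label{sec:correct}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that $(T,t_0,n)$ has a solution iff $\tr(T,t_0,n)$ is satisfiable.

\medskip\noindent\fbox{$\Rightarrow$}
Let $f$ be a solution. Take the strings $z\in\{0,1\}^{2k}$ as states, all
indistinguishable. At $z=xy$, where $x$ and $y$ are cells, the true variables
are $q^A_{f(x)}$, $q^B_{f(y)}$ and the $p_j$ with $z_j=1$. Put
\[
\Exp(z)=(z_1+\blank)(z_2+\blank)\cdots(z_{2k}+\blank).
\]
Then $z$ survives a pattern iff that pattern matches $z$. This gives the first
three conjuncts under each box of $\alpha$. The last two hold because changing
bit $j$ does not affect whether a pattern of $j-1$ blocks matches. For cells $x$
and $y$, all states surviving $x$ satisfy $q^A_{f(x)}$, and all states surviving
$\blank^ky$ satisfy $q^B_{f(y)}$. This gives $\beta$. Finally, $\gamma$ follows
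from \eqref{eq:conflict}. So $\alpha\land\beta\land\gamma$ is true at every
state.

\medskip\noindent\fbox{$\Leftarrow$}
Let $\M,s_0\vDash\tr(T,t_0,n)$, and let $C$ be the $\sim_i$-class of $s_0$.
Every $s\in C$ satisfies $\alpha$, $\beta$ and $\gamma$. Let
$z(s)\in\{0,1\}^{2k}$ list the truth values of $p_1,\dots,p_{2k}$ at $s$.

\begin{claim}\label{cl:match}
A state $s\in C$ survives a pattern iff that pattern matches $z(s)$.
\end{claim}

Both sides hold for the empty pattern. Assume the claim for a pattern $w$ of
$j-1<2k$ blocks, and let $c$ be a block. If $s$ does not survive $w$, both sides
fail for $w$ and hence for $wc$. Otherwise $w$ matches $z(s)$, and the $j$-th
conjunct of $\alpha$ says that $s$ survives $wc$ iff $c\in\{z(s)_j,\blank\}$.
This proves the claim by induction.

\begin{claim}\label{cl:all}
Every bit string of length at most $2k$ is a prefix of $z(s)$ for some $s\in C$.
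\end{claim}

This is clear for the empty string. Suppose that $w$ has $j-1<2k$ bits and is a
prefix of $z(s)$, with $s\in C$. By Claim~\ref{cl:match}, $s$ survives $w$, so
$\alpha$ gives $\M,s,w\vDash\hat Kp_j\land\hat K\neg p_j$. Thus two states of
$C$ survive $w$ and disagree on $p_j$. By Claim~\ref{cl:match} again, their
strings begin with $w0$ and $w1$. This proves the claim by induction.

\medskip
For each cell $x$, Claim~\ref{cl:all} gives $s\in C$ with $z(s)=xx$. By
Claim~\ref{cl:match}, $s$ survives both $x$ and $\blank^kx$. So $\beta$ at $s$
provides types $f(x)$ and $g(x)$ such that
\begin{itemize}
\item $q^A_{f(x)}$ is true at all states of $C$ that survive $x$;
\item $q^B_{g(x)}$ is true at all states of $C$ that survive $\blank^kx$.
\end{itemize}
Now let $x$ and $y$ be any cells, and take $s\in C$ with $z(s)=xy$. This state
survives $x$ and $\blank^ky$, so it satisfies $q^A_{f(x)}\land q^B_{g(y)}$. By
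$\gamma$, the tuple $(x,f(x),y,g(y))$ is not a conflict. By
\eqref{eq:conflict}, $f$ is a solution.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together are
Theorem~\ref{thm:main}. The shape of $\tr(T,t_0,n)$ also gives the following.

\begin{corollary}
Over any alphabet with at least two letters, satisfiability for single-agent
$\POLS$ is $\NEXPTIME$-complete, even for formulas in which knowledge operators
are nested to depth at most two.
\end{corollary}

\section{Related work}\label{sec:related}

The closest work is \cite{CGGS}. The idea of storing a pair of cells in a state,
one from each of two copies of a tiling, and of selecting a cell by an update,
comes from there. It goes back to the lower bound of Aucher and Schwarzentruber
for dynamic epistemic logic \cite{AS}. Both proofs place the pairs at the leaves
of a tree of states. In our reduction the observations do the branching, and the
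block $\blank$ gives access to the second cell without revealing the first.

Forcing all valuations one bit at a time is a classical technique \cite{Ladner}.
Marx \cite{Marx} uses a binary tree to prove $\NEXPTIME$-hardness for the
product of $\mathsf{K}$ and $\mathsf{S5}$. In \cite{CGGS}, that product is
suggested as a route to the single-agent case. Our proof needs no result about
products, and we know of no earlier proof of the single-agent lower bound.

Expressing functional dependence as knowledge after the public inspection of a
value, as in Example~\ref{ex:switches} and in $\beta$, is an idea from
\cite{Wang,vEGW}. Dependence constraints on the set of all valuations are also
the source of $\NEXPTIME$-hardness for dependency quantified Boolean formulas
\cite{PRA} and for validity in propositional dependence logic \cite{Virtema}.

Lemma~\ref{lem:candidate} adapts the standard method of unravelling a model and
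selecting witnesses \cite{HM,BRV}. As in the tableaux of \cite{AS,CGGS},
formulas are paired with the history of updates.

Ghosh, Ghosh and Schwarzentruber \cite{GGS} study $\POL$ with the Kleene star.
The arXiv version of their paper describes a filtration that merges the states
agreeing on the Fischer--Ladner closure and keeps one of their expectations.
This cannot replace Lemma~\ref{lem:candidate}. Consider three indistinguishable
states: a $\neg p$-state expecting $a+b$, and two $p$-states expecting $a$ and
$b$ respectively. The first satisfies $[a+b]\hat Kp$. The other two agree on the
closure of this formula, but keeping only one of them makes it false at the
first. This is why our requests record a word as well as a formula.

\section{Perspectives}\label{sec:perspectives}

Our lower bound does not cover a one-letter alphabet, where the three blocks are
not available. Our upper bound depends on the absence of the star, which makes
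$W$ finite. It is natural to ask whether patterns can also simplify the lower
bound of \cite{GGS} for the full logic. Another question is how far the bound of
$2^{O(n^2\log n)}$ states given by Lemma~\ref{lem:candidate} can be lowered.

\end{document}
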